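\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\REPPI}{{\scriptscriptstyle\mathrm{RePPI}}}
\newcommand{\cf}{{\scriptscriptstyle\mathrm{CrossFit}}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Recalibration as a Linear Tilt:\\ A Short Proof of Asymptotic Normality for Recalibrated PPI}
\author{Claude}
\date{Autonomous unpublished manuscript}
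\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Ji, Lei and Zrnic on recalibrated prediction-powered inference: the cross-fitted estimator is asymptotically normal, with an explicit covariance, whenever the learned score has a mean-square limit. Both the initial and the final estimates minimize a convex empirical risk plus a linear term. One inequality for the slope of this objective along rays shows that a minimizer exists, bounds its error, and yields its linear expansion. The proof has no separate consistency step and uses no covering argument, Donsker class, fixed-point theorem or argmin theorem. It requires only a first moment of the Lipschitz constant of the gradient, as the theorem asserts. A heavy-tailed regression model shows that this includes cases which the earlier arguments do not reach.
\end{abstract}

\section{Introduction}

Studies with few measured outcomes often have a machine prediction of the outcome for every unit. Prediction-powered inference (PPI) uses these predictions to reduce variance, and uses the measured outcomes to remove their bias \citep{ppi,ppipp}. \citet{jlz} connected PPI to the surrogate outcome literature \citep{rrz,cc} and proposed \emph{recalibrated PPI} (RePPI). Their procedure learns to predict the gradient of the loss from the covariates and the prediction, and then uses the learned function, called the score, as a control variate.

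\subsection{The Guarantee for Recalibrated PPI}

The main result of \citet{jlz} is their Theorem~2. It states that RePPI is asymptotically normal if the learned score converges in mean square. The convergence may be arbitrarily slow, and the limit need not be the optimal score. The limiting covariance is never larger than that of the estimator based on labeled data alone.

Three estimated objects make the theorem delicate: an initial estimate of the parameter, the learned score, and a tuning matrix that depends on both. The tuning matrix is computed on the same observations as the final estimate.

\subsection{A Short Proof: A Lesson from Convexity}

All three objects enter the final objective through one random vector, the coefficient of a linear term. We call this vector the \emph{tilt}. A tilt adds a constant to the gradient, so it has no effect on the error made in linearizing the gradient, however it depends on the data. One lemma about tilted risks therefore does all of the optimization theory. We use it with zero tilt for the initial estimate and with the RePPI tilt for the final estimate. What remains is a calculation with second moments.

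Section~\ref{sec:main} states the lemma and the theorem. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{A Review of Recalibrated PPI and Its Analysis}

\subsection{The Estimator}\label{sec:estimator}

We observe $n$ i.i.d.\ copies of $(X,Y,\hat Y)$ and, independently, $N$ i.i.d.\ copies of $(X,\hat Y)$. Here $X$ denotes the covariates, $Y$ the outcome and $\hat Y$ its prediction. The target $\theta^\star$ minimizes $L(\theta)=\E[\ell_\theta(X,Y)]$ over $\R^d$. Write
\[
\psi_\theta=\nabla\ell_\theta(X,Y),\qquad \psi=\psi_{\theta^\star},\qquad
J=\nabla^2\ell_{\theta^\star}(X,Y),\qquad H=\E[J].
\]
The labeled sample is split, independently of the data, into folds $\D_1,\D_2,\D_3$ of sizes $n_k\sim n/3$. Let $P_k$, $P_L$ and $P_U$ denote averages over $\D_k$, over the labeled sample and over the unlabeled sample. Round $k\in\{1,2,3\}$ of Algorithm~1 of \citet{jlz} is as follows.
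\begin{enumerate}
\item On a fold $\D_j$ with $j\ne k$, compute the initial estimate $\hat\theta_0^k\in\argmin_\theta P_j\ell_\theta$.
\item On the other fold different from $\D_k$, fit an $\R^d$-valued score $\hat s^k(X,\hat Y)$ by any method, typically by regressing $\psi_{\hat\theta_0^k}$ on $(X,\hat Y)$.
\item Using sample covariances on $\D_k$, compute $\hat M_k=\widehat\Cov(\psi_{\hat\theta_0^k},\hat s^k)\,\widehat\Cov(\hat s^k)^{-1}$.
\item Compute
\begin{equation}\label{eq:estimator}
\hat\theta^k\in\argmin_\theta\,\{P_k\ell_\theta-\theta^\top b_k\},
\qquad b_k=\frac{1}{1+n/N}\,\hat M_k\,(P_k-P_U)\hat s^k .
\end{equation}
\end{enumerate}
The output is $\hat\theta^\cf=\sum_k (n_k/n)\,\hat\theta^k$. Any measurable choice of minimizers is allowed. A minimizer or inverse that does not exist is replaced by zero; the proof shows that this has probability tending to zero.

\subsection{Existing Proofs}

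\citet{jlz} begin with consistency, which they obtain from convexity and a uniform law of large numbers based on a covering argument. They then apply an equicontinuity lemma for Donsker classes \citep[Lemma~19.24]{vdv} to the gradient and to the learned score. Finally they expand the population gradient, deduce the $\sqrt n$ rate, and combine the folds.

The closest later result that we know is Theorem~2 of \citet{dippi}. It gives the same limit for a version of RePPI based on predictive distributions and general estimating equations. It does not require convexity, and it concerns local roots, which those authors construct with Banach's fixed-point theorem. In our notation it assumes that $\psi_\theta$ is continuously differentiable and that $\E\sup_\theta\|\nabla\psi_\theta\|^2<\infty$ on a ball. This is one more moment than \citet{jlz} assume. \citet{leekim} give an elementary treatment of cross-fitted PPI for a mean, where the estimator has a closed form.

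\subsection{Technical Contribution}

The devices we use are classical and are credited in Appendix~\ref{app:lit}. Our contribution is to show that very few of them suffice for the full theorem.
\begin{enumerate}
\item \textbf{One slope inequality.} The gradient of the tilted risk points outward beyond a radius of order $n^{-1/2}$. By convexity, all minimizers lie within that radius. This replaces the separate arguments for existence, consistency and rate.
\item \textbf{No empirical process theory.} We linearize the gradient one observation at a time and bound the average of the absolute remainders by Markov's inequality. The learned score is handled by conditioning.
\item \textbf{First moments suffice.} The largest of $n$ i.i.d.\ integrable variables is $o_P(n)$, while the squared error of the initial estimate is $O_P(1/n)$. Multiplying the two gives consistency of the tuning matrix, even when $\psi_\theta$ has infinite variance at every $\theta\ne\theta^\star$.
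\end{enumerate}

\section{Our Approach: Tilted Risk Minimization}\label{sec:main}

\subsection{The Minimizer of a Tilted Risk}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

\begin{assumption}\label{asm}
\leavevmode
\begin{enumerate}
\item[(a)] The loss $\ell_\theta(X,Y)$ is convex in $\theta$.
\item[(b)] On a fixed ball around $\theta^\star$, the gradient $\psi_\theta$ exists and is $K$-Lipschitz in $\theta$, where $K=K(X,Y)$ and $\E[K]<\infty$. It is differentiable at $\theta^\star$.
\item[(c)] $\E[\psi]=0$, $\E\|\psi\|^2<\infty$, and $H$ is positive definite.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rmk:asm}
Assumptions~1 and~2 of \citet{jlz} imply these conditions. Part~(a) is in their Assumption~1(1), and part~(b) follows from their Assumption~2. Their integrable Lipschitz constants justify differentiating twice under the expectation. Hence $\E[\psi]=\nabla L(\theta^\star)=0$ and $H=\nabla^2L(\theta^\star)$, so part~(c) follows from their Assumptions~1(3) and~1(4).

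Their Assumption~2 is printed with arguments $(X,\hat Y)$ in place of $(X,Y)$. This is a misprint: the algorithm never evaluates $\ell_\theta(X,\hat Y)$, their proof uses the assumption at $(X,Y)$, and Section~\ref{sec:kink} shows that the theorem would otherwise be false.
\end{remark}

\begin{lemma}\label{lem:tilt}
Suppose Assumption~\ref{asm} holds, and fix a fold $k$. Let $b=O_P(n^{-1/2})$ be a random vector, which may depend on the data in any way. With probability tending to one, $P_k\ell_\theta-\theta^\top b$ attains its minimum, and any minimizer $\hat\theta$ satisfies
\[
H(\hat\theta-\theta^\star)=b-P_k\psi+o_P(n^{-1/2}).
\]
\end{lemma}

\subsection{Recalibrated PPI: The Limit Law}

Let $\F_k$ be the $\sigma$-field generated by the split, the two folds other than $\D_k$, and any independent randomness used to fit $\hat s^k$. For a fixed function $s$ and a fresh draw $(X,\hat Y)$, put
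\[
\varepsilon_k^2=\E\big[\|\hat s^k(X,\hat Y)-s(X,\hat Y)\|^2\mid\F_k\big].
\]

\begin{theorem}[Theorem 2 of Ji, Lei and Zrnic]\label{thm:main}
Suppose Assumption~\ref{asm} holds and $n/N\to r\in[0,\infty)$. Suppose that $\varepsilon_k\xrightarrow{p}0$ for $k=1,2,3$, for some $s=s(X,\hat Y)$ with finite, invertible covariance. Then $\sqrt n(\hat\theta^\cf-\theta^\star)\xrightarrow{d}\N(0,\Sigma_s^\REPPI)$, where
\[
\Sigma_s^\REPPI=H^{-1}\{\Cov(\psi)-\Delta\}H^{-1},
\qquad
\Delta=\frac1{1+r}\Cov(\psi,s)\Cov(s)^{-1}\Cov(s,\psi).
\]
\end{theorem}

The original hypothesis $\E\|\hat s^k-s\|^2\to0$ implies $\varepsilon_k\xrightarrow{p}0$. The condition on $\Cov(s)$ is implicit in the original statement, since it is needed to define $\Delta$. Thus Theorem~\ref{thm:main} contains the original theorem in full.

The safety and efficiency of RePPI follow by algebra. For a square-integrable $a=a(X,\hat Y)$, let
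\[
\Sigma(a)=H^{-1}\{\Cov(\psi-a)+r\,\Cov(a)\}H^{-1}.
\]
This is the covariance formula for a PPI estimator whose imputed loss has gradient $a$ at $\theta^\star$ \citep[Theorem~1]{jlz}; we use only the formula. The labeled-only estimator corresponds to $a=0$.

\begin{corollary}\label{cor}
We have $\Sigma_s^\REPPI\preceq\Sigma(0)$. If $s$ equals $s^\star=\E[\psi\mid X,\hat Y]$, then $\Sigma_s^\REPPI\preceq\Sigma(a)$ for every $a$.
\end{corollary}

\begin{remark}
The proof uses only two facts about the first two steps of each round, beyond $\varepsilon_k\xrightarrow{p}0$. The initial estimate is $\sqrt n$-consistent, and $\hat s^k$ is independent of $\D_k$ and the unlabeled sample. It therefore also covers any fixed number of folds of sizes proportional to $n$. It is unchanged if minimization is restricted to a convex set with $\theta^\star$ in its interior.
\end{remark}

\section{Why Do the Exact Assumptions Matter? Two Stylized Models}\label{sec:models}

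This section is not needed for the proof of Theorem~\ref{thm:main}.

\subsection{Heavy-Tailed Covariates}

Let $X$ have the Student distribution with three degrees of freedom, so that $\E[X^2]=3$ and $\E|X|^3=\infty$. Let $\hat Y$ and $\xi$ be standard normal, with all three variables independent. Take $Y=\hat Y+\xi$ and $\ell_\theta=(Y-X\theta)^2/2$. Then
\[
\theta^\star=0,\qquad \psi_\theta=X^2\theta-XY,\qquad K=X^2,\qquad H=3,\qquad s^\star=-X\hat Y .
\]
The assumptions of \citet{jlz} hold. For $s=s^\star$, Theorem~\ref{thm:main} gives the limiting variance $\frac23-\frac{1}{3(1+r)}$.

However, for every $\theta\neq0$ we have $\E[\psi_\theta^2]=\infty$ and $\E|\psi_\theta s^\star|=\infty$. The first fact rules out Lemma~19.24 of \citet{vdv}, which needs $\psi_{\hat\theta}$ to converge to $\psi$ in mean square. It also shows that the moment condition of \citet{dippi} fails. The second fact means that the population covariance of $\psi_\theta$ and $s^\star$ does not exist at $\theta=\hat\theta_0^k$. The law of large numbers alone therefore does not give the consistency of $\hat M_k$. Our proof covers this model without modification.

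\subsection{A Loss with a Kink}\label{sec:kink}

Let $Y\sim\N(0,1)$ and let $\hat Y$ be an independent uniform random sign. Take $\ell_\theta(y)=(\theta-y)^2/2+|\theta-y|$ and $\hat s^k=s=\hat Y$. After we discard the null event $Y=0$, Assumption~1 of \citet{jlz} holds with $\theta^\star=0$. Their Assumption~2 holds as printed, because $\ell_\theta(\hat Y)$ is quadratic for $|\theta|<1$. Here $H=1$ and $\Delta=0$, so the formula would give the variance $\Var(\psi)$.

\begin{proposition}\label{prop:kink}
In this model, $\sqrt n\,\hat\theta^\cf\xrightarrow{d}\N(0,\Var(\psi)/c^2)$ with $c=1+\sqrt{2/\pi}$.
\end{proposition}

The smoothness condition must therefore be read at $(X,Y)$, as in Remark~\ref{rmk:asm}.

\section{Conclusion}

The limit theorem for RePPI follows from one slope inequality for a tilted convex risk, together with second-moment bounds on the tilt. The resulting proof is short and works under the moment conditions originally stated. Like the original theorem, it is asymptotic and concerns a fixed dimension. It relies on the Lipschitz gradient, so losses with kinks, such as the quantile loss, require a different linearization.

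\appendix

\section{Relationship with Broader Literature}\label{app:lit}

\noindent\textbf{Smooth M-estimation.}
Locating a root by the sign of the gradient on a small sphere goes back to \citet{cramer} in one dimension; \citet{portnoy} uses a multivariate form. Taking a supremum over a shrinking ball inside the expectation is a device of \citet{wald}. \citet{kuchibhotla} obtains existence, rate and expansion together from deterministic inequalities, using a fixed-point theorem and control of the Hessian throughout a ball. We need the Hessian only at $\theta^\star$.

\medskip
\noindent\textbf{Convex M-estimation.}
That convexity makes a separate consistency proof unnecessary is the theme of \citet{hp}; see also \citet{haberman}, \citet{niemiro} and the exposition of \citet{duchi}. Lemma~\ref{lem:tilt} belongs to this tradition, and we do not claim its statement as new. It could be derived from the Basic Corollary of \citet{hp}. That route rests on a lemma passing from pointwise to uniform convergence and a lemma comparing minimizers, and it still requires a remainder estimate to verify its hypothesis. Under Assumption~\ref{asm} the remainder estimate is already uniform, so neither lemma is needed.

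\medskip
\noindent\textbf{Cross-Fitting and Control Variates.}
Conditioning on the training folds and applying Markov's inequality is the standard argument for cross-fitting \citep{dml}. It is used for PPI by \citet{leekim} and \citet{dippi}. The optimal score is due to \citet{rrz}, and matrix tuning appears in \citet{cc}. The linear imputed loss, which produces the tilt, is the design of \citet{jlz}. Our last step, averaging the expansions over folds, is the same as theirs. \citet{san} study a different estimator for generalized linear models, under fourth-moment conditions.

\section{Proofs from Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:tilt}}\label{app:lemma}

\begin{proof}
Let $\delta_n=n^{-1/4}$, with $n$ large enough that Assumption~\ref{asm}(b) applies on the ball of this radius. For a single observation, define
\[
\omega_n=\sup_{0<\|v\|\le\delta_n}\frac{\|\psi_{\theta^\star+v}-\psi-Jv\|}{\|v\|}.
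\]
This is measurable by continuity in $v$. By Assumption~\ref{asm}(b), $\|J\|\le K$, $\omega_n\le2K$, and $\omega_n\to0$ pointwise. Dominated convergence gives $\E[\omega_n]\to0$. By Markov's inequality and the law of large numbers,
\[
\eta:=P_k\omega_n+\|P_kJ-H\|=o_P(1).
\]
Let $F(v)$ be the tilted risk at $\theta^\star+v$, and let $z=b-P_k\psi$. Since $\nabla F(v)=P_k(\psi_{\theta^\star+v}-\psi)-z$,
\begin{equation}\label{eq:linear}
\|\nabla F(v)-(Hv-z)\|\le\eta\|v\|\qquad\text{for }\|v\|\le\delta_n.
\end{equation}

Let $\mu>0$ be the smallest eigenvalue of $H$ and put $\rho=2\|z\|/\mu$. By Assumption~\ref{asm}(c), $\rho=O_P(n^{-1/2})$. So with probability tending to one, $\eta\le\mu/2$ and $\rho<\delta_n$. On this event, \eqref{eq:linear} gives the slope inequality
\[
v^\top\nabla F(v)\ \ge\ \frac\mu2\|v\|^2-\|z\|\|v\|\ >\ 0\qquad\text{for }\rho<\|v\|\le\delta_n.
\]
The slope of a convex function along a ray is nondecreasing. Hence $F$ is strictly increasing along every ray from the origin, from radius $\rho$ onward. It therefore attains its minimum, and every minimizer $v$ has $\|v\|\le\rho$. At such a point $\nabla F(v)=0$, and \eqref{eq:linear} gives $\|Hv-z\|\le\eta\rho=o_P(n^{-1/2})$.
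\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{The score.} Fix $k$ and let $e=\hat s^k-s$. Given $\F_k$, the function $e$ is fixed, and the pairs $(X_i,\hat Y_i)$ in $\D_k$ and the unlabeled sample are i.i.d. Therefore
\[
\E\big[P_k\|e\|^2\mid\F_k\big]=\varepsilon_k^2,
\qquad
\E\big[\|(P_k-P_U)e\|^2\mid\F_k\big]\le\Big(\frac1{n_k}+\frac1N\Big)\varepsilon_k^2 .
\]
For $T\ge0$ and $t>0$, Markov's inequality gives $\P(T>t)\le\E\min\{1,\E[T\mid\F_k]/t\}$. Hence
\begin{equation}\label{eq:score}
P_k\|e\|^2=o_P(1),\qquad (P_k-P_U)e=o_P(n^{-1/2}).
\end{equation}
The same variance bound with $s$ in place of $e$ gives $(P_k-P_U)s=O_P(n^{-1/2})$.

\emph{The tuning matrix.} Lemma~\ref{lem:tilt}, applied on $\D_j$ with $b=0$, gives $\hat\theta_0^k-\theta^\star=O_P(n^{-1/2})$. Let $K_i=K(X_i,Y_i)$. Then $\max_{i\le n}K_i=o_P(n)$ by the union bound, because $n\P(K>tn)\le\E[K\mathbf 1\{K>tn\}]/t\to0$ for each $t>0$. So, with probability tending to one,
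\[
P_k\|\psi_{\hat\theta_0^k}-\psi\|^2
\le\|\hat\theta_0^k-\theta^\star\|^2\cdot\max_{i\le n}K_i\cdot P_kK
=O_P(n^{-1})\,o_P(n)\,O_P(1)=o_P(1).
\]
With \eqref{eq:score}, this places $(\psi_{\hat\theta_0^k},\hat s^k)$ within $o_P(1)$ of $(\psi,s)$ in $L^2(P_k)$, where $(\psi,s)$ has norm $O_P(1)$. By the Cauchy--Schwarz inequality, the sample covariance matrices of these two vectors differ by $o_P(1)$. The law of large numbers for $(\psi,s)$ and the invertibility of $\Cov(s)$ then give
\[
\hat M_k\xrightarrow{p}M:=\Cov(\psi,s)\Cov(s)^{-1}.
\]

\emph{The limit.} Put $a=Ms/(1+r)$. By the two preceding steps, the tilt in \eqref{eq:estimator} satisfies
\[
b_k=(P_k-P_U)a+o_P(n^{-1/2})=O_P(n^{-1/2}).
\]
Apply Lemma~\ref{lem:tilt} with $b=b_k$ and average over $k$. Since $\sum_k(n_k/n)P_k=P_L$,
\[
H(\hat\theta^\cf-\theta^\star)=-P_L(\psi-a)-P_Ua+o_P(n^{-1/2}).
\]
The two averages are independent, and their means sum to zero. By the central limit theorem, $\sqrt n$ times the right-hand side converges to a centered normal law with covariance $\Cov(\psi-a)+r\,\Cov(a)$. The definition of $M$ gives $\Cov(\psi,a)=\Cov(a,\psi)=(1+r)\Cov(a)=\Delta$. The covariance is therefore $\Cov(\psi)-\Delta$, and multiplying by $H^{-1}$ completes the proof.
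\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The first claim holds because $\Delta\succeq0$. Conditioning on $(X,\hat Y)$ shows that $\Cov(\psi,a)=\Cov(s^\star,a)$ for every $a$. Completing the square gives
\[
\Cov(\psi-a)+r\,\Cov(a)=\Cov(\psi)-\frac{\Cov(s^\star)}{1+r}+(1+r)\,\Cov\Big(a-\frac{s^\star}{1+r}\Big).
\]
The last term is positive semidefinite, and $\Delta=\Cov(s^\star)/(1+r)$ when $s=s^\star$.
\end{proof}

\section{Proofs from Section \ref{sec:models}}

\begin{proof}[Proof of Proposition \ref{prop:kink}]
We use the scalar case of Theorem~2.1 of \citet{hp}. Suppose a convex loss satisfies $\ell_t-\ell_0=t\psi+R_t$, where $\E[\psi]=0$ and $\E[\psi^2]<\infty$. Suppose also that $\E[R_t]=ct^2/2+o(t^2)$ with $c>0$, and that $\Var(R_t)=o(t^2)$. The theorem states that the empirical minimizer over $m$ i.i.d.\ observations is $-(cm)^{-1}\sum_i\psi_i+o_P(m^{-1/2})$.

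Here $\psi=-Y-\operatorname{sign}(Y)$ and $|R_t-t^2/2|\le2|t|\mathbf 1\{|Y|\le|t|\}$, so $\Var(R_t)=O(|t|^3)$. Also $L'(t)=t+2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function, so $c=1+\sqrt{2/\pi}$. The untilted minimizer on fold $k$ is therefore $-P_k\psi/c+o_P(n^{-1/2})$.

Given the outcomes, the numerator of $\hat M_k$ is a weighted sum of independent signs, with mean zero and variance $O_P(1/n)$. The denominator tends to one in probability. Thus $\hat M_k=o_P(1)$ and $b_k=o_P(n^{-1/2})$. The empirical risk is $1$-strongly convex, so the tilt moves its minimizer by at most $|b_k|$. Hence $\hat\theta^\cf=-P_L\psi/c+o_P(n^{-1/2})$, and the central limit theorem gives the claim.
\end{proof}

\end{document}
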